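\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cut}{\mathrm{cut}}

\title{A Short Proof of the MPS/TEBD Error Bound\\
for Discrete Quantum Output Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output controllability Gramians measure how strongly Hamiltonian perturbations
affect selected observables. For quantum chains, they can be approximated using
matrix product states (MPS) and time-evolving block decimation (TEBD).
Yaegashi, Sato and Ohki bounded the error of this approximation for the
time-discretized Gramian, in exact arithmetic, in terms of the one-step Trotter
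error and the discarded Schmidt weights. Their proof solves an error recursion
for the nominal state, feeds the result into a second recursion for the adjoint
states, and combines the two. In this paper, we prove the same theorem, with the
same assumptions and constants, without estimating the error of either state.
We write each output sensitivity as one product of contractions, which the
algorithm evaluates from its two ends. Every approximation replaces a single
factor of this product, so one elementary inequality accounts for all of them.
\end{abstract}

\section{Introduction}\label{sec:introduction}

When only a few sites of a large quantum system can be actuated, one needs to
know which sites affect the observables of interest. Gramians provide a
quantitative answer, but for many-body systems they usually have to be computed
approximately. It is therefore useful to have error bounds that can be evaluated
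from the data produced by the computation.

Gramian-based scores were introduced for linear networks in
\cite{sato2024} and extended to prescribed input directions and outputs in
\cite{sato2025}. Yaegashi, Sato and Ohki \cite{yso} carried this framework over
to quantum systems, using the multiobservable Gramian of \cite{chakrabarti}.
They compute the Gramian with matrix product states (MPS) and time-evolving block
decimation (TEBD) \cite{vidal}, and their theorem \cite[Theorem~1]{yso} bounds
the effect of Trotter and truncation errors on its time-discretized version.
The proof in \cite[Appendix~B.1]{yso}, which is the only earlier proof known to
us, follows the stages of the algorithm. It estimates in turn the errors of the
forward states, the terminal adjoint states, the backward states, the
sensitivities, and the Gramian.

In this paper, we show that the state estimates can be omitted. After scaling,
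each sensitivity is the real part of a product of a row vector, a string of
matrices, and a column vector, all of norm at most one. The forward pass, the
application of the observable, and the backward pass together evaluate this one
product. Replacing a factor changes its value by at most the size of the
replacement, whichever stage the factor belongs to.

The tools behind this observation are not new. Replacing factors one at a time
is the hybrid argument for quantum circuits \cite{bv},
\cite[Box~4.1]{nc}, and its counterpart in numerical analysis is Lady
Windermere's fan \cite{hnw}. Writing a response function as a single product
that runs forward and backward in time goes back to Schwinger \cite{schwinger},
and Barthel \cite{barthel} used the freedom to split such products in
tensor-network calculations. H\"ubener, Nebendahl and D\"ur \cite{hnd}
estimated the error of a scalar tensor-network contraction step by step, and
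Zhang and Solomonik \cite[Corollary~3.8]{zs} bounded the effect of perturbing
one tensor through the norm of its environment. Additive a posteriori bounds for
truncated forward evolution appear in \cite{gleipnir} and
\cite[Proposition~3]{dehaghani}. What we add is the application of the hybrid
argument to the whole forward--adjoint computation at once.

Our contributions are the following.
\begin{itemize}
  \item We prove \cite[Theorem~1]{yso}, with its original assumptions and
  constants, by one telescoping sum of scalars and the expansion of an outer
  product. No error recursion and no intermediate result of \cite{yso} is used.
  \item We obtain the constants by counting factors. For $N$ time steps, the
  product contains $2N$ one-step propagators wherever the perturbation is
  inserted. This explains why the Trotter part of the sensitivity bound is the
  same at all grid points.
\end{itemize}

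Section~\ref{sec:prelim} describes the discrete Gramian and its approximation.
Section~\ref{sec:bound} states and proves the bound and compares the two proofs.
Section~\ref{sec:conclusion} concludes. The appendix translates our notation
into that of \cite{yso} and recovers the state estimates of that paper; the
proof does not depend on it.

\medskip
\noindent\textbf{Notation.}
We write $A^\top$ for the transpose, $A^\dagger$ for the conjugate transpose, and
$\langle z,w\rangle:=z^\dagger w$. The symbol $\|\cdot\|$ denotes the spectral
norm. Row and column vectors are regarded as matrices, so that $\|\cdot\|$ is
their Euclidean norm. A \emph{contraction} is a matrix of any shape with norm at
most one. Empty sums are zero.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the setting of
\cite[Section~4 and Appendix~B.1]{yso}.

\subsection{Discrete Output Gramian}

Let the drift $H_0$, the input Hamiltonians $H_1,\ldots,H_m$, and the observables
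$O_1,\ldots,O_r$ be Hermitian matrices on the state space $\CC^d$ of a finite
chain, and put
\[
  a_j:=\|H_j\|,\qquad L_l:=\|O_l\|.
\]
Fix a unit vector $\psi_0$, a terminal time $T>0$, and a grid $t_k=kh$,
$k=0,\ldots,N$, with $Nh=T$. With $U:=e^{-\ii hH_0}$, the nominal and adjoint
states are
\[
  \bar\psi_k:=U^k\psi_0,\qquad
  z_{k,l}:=(U^\dagger)^{N-k}O_lU^N\psi_0 .
\]
Given quadrature weights $\omega_k\ge0$, the sensitivities $y_{j,k}\in\RR^r$ and
the discrete Gramian of channel $j$ are
\begin{equation}\label{eq:gramian}
  (y_{j,k})_l:=2\operatorname{Re}\langle z_{k,l},-\ii H_j\bar\psi_k\rangle,
  \qquad
  W_j^h(T):=h\sum_{k=0}^N\omega_k\,y_{j,k}y_{j,k}^\top .
\end{equation}

\subsection{MPS/TEBD Approximation}

TEBD uses, in place of $U$, a product $S$ of unitary gates. The constant
$C_{\Tr}$ in the theorem is any constant such that
\begin{equation}\label{eq:trotter}
  \|U-S\|\le C_{\Tr}h^3 .
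\end{equation}
For instance, if $H_0=A+B$ with $A,B$ Hermitian and
$S=e^{-\ii hA/2}e^{-\ii hB}e^{-\ii hA/2}$, then \eqref{eq:trotter} holds with
$C_{\Tr}=\frac1{12}\|[B,[B,A]]\|+\frac1{24}\|[A,[A,B]]\|$ \cite{childs}.

A \emph{truncation} of a vector $\phi$ keeps the leading terms of its Schmidt
decomposition across a bond. The result is $P\phi$, where $P$ is the orthogonal
projector onto the span of the retained terms, and the \emph{discarded weight}
is $\delta:=\|\phi-P\phi\|^2$. The algorithm has three stages, all analyzed in
exact arithmetic.
\begin{enumerate}
  \item \emph{Forward pass.} Start from $\widehat\psi_0=\psi_0$. For
  $q=1,\ldots,N$, obtain $\widehat\psi_q$ from $\widehat\psi_{q-1}$ by applying
  the gates of $S$, interleaved with truncations of weights
  $\delta^\psi_{q,b}$. The vector is renormalized after each truncation.
  \item \emph{Terminal step.} Obtain $\widehat z_{N,l}$ from
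  $O_l\widehat\psi_N$ by truncations of weights
  $\delta^{\mathrm{term}}_{N,l,b}$, without renormalization.
  \item \emph{Backward pass.} For $q=N-1,\ldots,0$, obtain $\widehat z_{q,l}$
  from $\widehat z_{q+1,l}$ by applying the gates of $S^\dagger$, interleaved
  with truncations of weights $\delta^z_{q,l,b}$, without renormalization.
\end{enumerate}
Here $b$ runs over the truncations made in the step concerned. The
approximations $\widehat y_{j,k}$ and $\widehat W_j^h(T)$ are defined by
\eqref{eq:gramian} with $\widehat\psi_k$ and $\widehat z_{k,l}$ in place of
$\bar\psi_k$ and $z_{k,l}$.

\section{Error Bound for the Discrete Gramian}\label{sec:bound}

In this section, we define the error budgets, state the theorem, and prove it.

\subsection{Formulation of the Bound}

We collect the discarded weights in
\begin{equation}\label{eq:FG}
  F_k:=\sum_{q=1}^k\sum_b\sqrt{2\delta^\psi_{q,b}},
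  \qquad
  G_{k,l}:=\sum_b\sqrt{\delta^{\mathrm{term}}_{N,l,b}}
  +\sum_{q=k}^{N-1}\sum_b\sqrt{\delta^z_{q,l,b}},
\end{equation}
and define
\begin{equation}\label{eq:eta}
  \eta^{\Tr}_{j,k,l}:=4a_jL_lTC_{\Tr}h^2,
  \qquad
  \eta^{\cut}_{j,k,l}:=2a_j\bigl(L_lF_k+L_lF_N+G_{k,l}\bigr).
\end{equation}
For $\bullet\in\{\Tr,\cut\}$, let
$\eta^\bullet_{j,k}:=\bigl(\sum_{l=1}^r(\eta^\bullet_{j,k,l})^2\bigr)^{1/2}$.
These numbers equal those with the same names in \cite{yso}; see
Appendix~\ref{app:constants}.

\begin{theorem}[Yaegashi, Sato and Ohki {\cite[Theorem~1]{yso}}]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, for every $j=1,\ldots,m$,
\begin{equation}\label{eq:main}
  \|W_j^h(T)-\widehat W_j^h(T)\|
  \le E_j^{\Tr}+E_j^{\cut}+E_j^{\mathrm{cross}},
\end{equation}
where, for $\bullet\in\{\Tr,\cut\}$,
\[
  E_j^\bullet:=h\sum_{k=0}^N\omega_k
  \Bigl[2\|\widehat y_{j,k}\|\,\eta^\bullet_{j,k}
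        +(\eta^\bullet_{j,k})^2\Bigr],
  \qquad
  E_j^{\mathrm{cross}}:=2h\sum_{k=0}^N\omega_k\,
  \eta^{\Tr}_{j,k}\eta^{\cut}_{j,k}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $j,k,l$. We first show that
\begin{equation}\label{eq:sensitivity}
  |(y_{j,k})_l-(\widehat y_{j,k})_l|
  \le\eta^{\Tr}_{j,k,l}+\eta^{\cut}_{j,k,l}.
\end{equation}
If $a_jL_l=0$, both sensitivities vanish. Otherwise, conjugating the inner
product in \eqref{eq:gramian} shows that $(y_{j,k})_l/(2a_jL_l)$ is the real part
of
\begin{equation}\label{eq:product}
  \psi_0^\dagger\;
  \underbrace{U^\dagger\cdots U^\dagger}_{k}\;
  \frac{\ii H_j}{a_j}\;
  \underbrace{U^\dagger\cdots U^\dagger}_{N-k}\;
  \frac{O_l}{L_l}\;
  \underbrace{U\cdots U}_{N}\;\psi_0 .
\end{equation}
This is a product of contractions. Replacing one factor $X$ of such a product by
$X'$ changes its value by at most $\|X-X'\|$, because
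\begin{equation}\label{eq:rule}
  |M(X-X')M'|\le\|X-X'\|
  \qquad\text{whenever }\|M\|,\|M'\|\le1 .
\end{equation}

Replace the $2N$ factors $U,U^\dagger$ by $S,S^\dagger$, one at a time. The value
changes by at most $2NC_{\Tr}h^3=2TC_{\Tr}h^2$ in total.

Now evaluate the product from its two ends toward $\ii H_j/a_j$, gate by gate,
and truncate the end vectors exactly as the algorithm did. The left end repeats,
in conjugate-transposed form, the first $k$ forward steps. The right end repeats
all $N$ forward steps, and then the terminal step and the backward steps down to
$k$ with every vector divided by $L_l$. We arrive at
\[
  \widehat\psi_k^\dagger\;\frac{\ii H_j}{a_j}\;\frac{\widehat z_{k,l}}{L_l},
\]
whose real part is $(\widehat y_{j,k})_l/(2a_jL_l)$. Multiplication, orthogonal
projection, and normalization keep every factor a contraction, so
\eqref{eq:rule} applies throughout. Only truncations change the value. A forward
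truncation of weight $\delta$ moves a unit vector $\phi$ by at most
$\sqrt{2\delta}$, since
\begin{equation}\label{eq:cut}
  \Bigl\|\phi-\frac{P\phi}{\|P\phi\|}\Bigr\|^2
  =2-2\|P\phi\|\le2-2\|P\phi\|^2=2\delta .
\end{equation}
Any other truncation moves the right end vector by $\sqrt\delta/L_l$, by the
definition of $\delta$. The left end therefore contributes at most $F_k$, and the
right end at most $F_N+G_{k,l}/L_l$. Adding all changes gives
\[
  |(y_{j,k})_l-(\widehat y_{j,k})_l|
  \le2a_jL_l\bigl(2TC_{\Tr}h^2+F_k+F_N+G_{k,l}/L_l\bigr),
\]
which is \eqref{eq:sensitivity}.

Finally, suppress the indices $j,k$ and put $e:=y-\widehat y$. By
\eqref{eq:sensitivity} and the triangle inequality in $\RR^r$, we have
$\|e\|\le\eta^{\Tr}+\eta^{\cut}$. Hence
\[
  \|yy^\top-\widehat y\,\widehat y^\top\|
  =\|\widehat y\,e^\top+e\,\widehat y^\top+ee^\top\|
  \le2\|\widehat y\|\bigl(\eta^{\Tr}+\eta^{\cut}\bigr)
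     +\bigl(\eta^{\Tr}+\eta^{\cut}\bigr)^2 .
\]
Multiplying by $h\omega_k\ge0$, summing over $k$, and expanding the square gives
\eqref{eq:main}. \hfill$\square$

\begin{remark}[Dependence of the projectors on the state]
Schmidt truncation is a nonlinear operation, because $P$ depends on $\phi$. This
causes no difficulty. We truncate only vectors that occur in the actual run, up
to the scalar $1/L_l$, and we use the projectors chosen in that run. In
particular, the rule for selecting the retained terms need not be invariant
under scaling.
\end{remark}

\begin{remark}[Step-dependent propagators]
Suppose that step $q$ has its own unitary propagator $U_q$ and gate product
$S_q$, with $\|U_q-S_q\|\le\varepsilon_q$, and that the exact and computed
backward passes use their adjoints. Each $U_q$ then occurs in \eqref{eq:product}
exactly twice, once as $U_q$ and once as $U_q^\dagger$. The same proof gives
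\eqref{eq:main} with $\eta^{\Tr}_{j,k,l}=4a_jL_l\sum_{q=1}^N\varepsilon_q$.
\end{remark}

\subsection{Comparison with the Earlier Proof}

Table~\ref{tab:comparison} lists the steps of \cite[Appendix~B.1]{yso} and their
counterparts above. Both proofs are elementary, and the one-line estimate
\eqref{eq:cut} is common to them. They differ in the quantity that is tracked.
Tracking state errors requires a separate estimate for each stage and a further
argument wherever two stages meet. In \eqref{eq:product}, the observable and the
input Hamiltonian are factors like any other, so these separate estimates do not
arise.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\smallskip
\small
\begin{tabular}{ll}
\toprule
Step in \cite{yso} & Present proof\\
\midrule
Error of one truncation & Retained as \eqref{eq:cut}\\
Accumulation within each forward and backward step
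  & One sum over the run, by \eqref{eq:rule}\\
Forward error recursion and its solution & Not needed\\
Error of the terminal adjoint state & Not needed\\
Norm bound for the computed adjoint states & All factors remain contractions\\
Backward error recursion and its solution & Not needed\\
Combination of the two state errors & Not needed\\
Outer-product bound and elimination of $\|y_{j,k}\|$
  & One expansion about $\widehat y_{j,k}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}

\subsection{Summary}

We gave a short proof of the error bound of \cite{yso} for the MPS/TEBD
approximation of the discrete output Gramian. Each sensitivity comes from one
product of contractions, and each Trotter approximation or truncation replaces
one factor. Summing the sizes of these replacements gives exactly the original
error budgets.

\subsection{Future Directions}

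As in \cite{yso}, the bound covers neither quadrature error nor rounding error.
It also treats the two remaining parts $M$ and $M'$ in \eqref{eq:rule} as
arbitrary contractions. For local Hamiltonians and observables, these parts have
additional structure, and it would be interesting to use it to obtain smaller
computable bounds.

\appendix
\section{Supplementary Details for Section~\ref{sec:bound}}

\subsection{Agreement of the Constants}\label{app:constants}

In our notation, the state budgets of \cite[Section~4.4]{yso} are
\begin{align*}
  E_k^{\psi,\Tr}&=t_kC_{\Tr}h^2,
  & E_{k,l}^{z,\Tr}&=L_l(2T-t_k)C_{\Tr}h^2,\\
  E_k^{\psi,\cut}&=F_k,
  & E_{k,l}^{z,\cut}&=L_lF_N+G_{k,l}.
\end{align*}
That paper sets
$\eta^\bullet_{j,k,l}=2a_j(L_lE_k^{\psi,\bullet}+E_{k,l}^{z,\bullet})$.
Since $t_k+(2T-t_k)=2T$, this is \eqref{eq:eta}.

\subsection{Recovery of the State Estimates}

The state estimates of \cite{yso} are not needed for Theorem~\ref{thm:main}, but
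they follow from the same argument. For a unit vector $w$ and $L_l>0$, consider
the products of contractions
\[
  w^\dagger U^k\psi_0
  \qquad\text{and}\qquad
  w^\dagger(U^\dagger)^{N-k}\frac{O_l}{L_l}U^N\psi_0 ,
\]
which contain $k$ and $2N-k$ one-step propagators, respectively. Proceed as in
Section~\ref{sec:proof}, evaluating from the right end only, and take the
supremum over $w$. This gives
\[
  \|\bar\psi_k-\widehat\psi_k\|\le E_k^{\psi,\Tr}+E_k^{\psi,\cut},
  \qquad
  \|z_{k,l}-\widehat z_{k,l}\|\le E_{k,l}^{z,\Tr}+E_{k,l}^{z,\cut}.
\]
If $L_l=0$, the second inequality holds because $z_{k,l}=\widehat z_{k,l}=0$.

\end{document}
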